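\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Limit of Density-Ratio Weighting\\
in High-Dimensional Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much unlabeled data can improve a misspecified model of growing
dimension when it is used to weight the labeled samples. Kawakita and Kanamori
showed that estimating a density ratio known to equal one reduces the variance.
In fixed dimension and with abundant unlabeled data, their method reaches the
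semiparametric efficiency bound. For linear regression on $d$ uniform binary
covariates, we find the asymptotic minimax risk, with its exact constant, over
all weights computed from the covariates. We also find the minimax risk over all
estimators. The two risks obey the same formula, shifted by one polynomial
degree. Against misspecification of degree $\ell$, an improvement is possible
from order $d^\ell$ labels, but weighting gives none before order $d^{\ell+1}$.
The lower bound allows negative and unbounded weights and unlimited unlabeled
data, and a kernel density-ratio estimator attains it. To escape the bound, the
weights must carry $d$ bits about the labels, up to logarithmic factors, and this
many bits suffice. We prove a corresponding barrier for logistic regression.
\end{abstract}

\section{Introduction}
We ask how far semi-supervised learning can go by reweighting the labeled
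samples. Weighting is attractive because the weights are computed once, from the
covariates alone, and can then be passed to any supervised learning algorithm.

Sokolovska, Capp\'e and Yvon \cite{SCY} showed that such weights improve the
maximum likelihood estimator (MLE) when the model for $p(y|x)$ is misspecified.
Kawakita and Kanamori \cite{KK} obtained the weights by density-ratio estimation
and called the method DRESS. Their optimal moment function depends on the unknown
misspecification. As a practical substitute they suggested a large or
nonparametric density-ratio model, fitted without the labels. With abundant
unlabeled data, its asymptotic variance approaches the semiparametric efficiency
bound \cite{XWS}. Thus the theory for a fixed number $d$ of parameters shows no
drawback to weighting. In the classification experiment of \cite{KK}, however,
the advantage of DRESS fades as the model grows.

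We show that a loss in high dimension is unavoidable, whatever the density-ratio
estimator, and we compute it exactly in a regression model. The reason is that a
single weight vector has to serve all $d$ coordinates of the score. If the
misspecification lies in the span of functions $\psi_1,\ldots,\psi_k$, the
weights must balance the product of every $\psi_j$ with every regressor.

Consider, for instance, a linear model that ignores pairwise interactions, and
let the number $n$ of labels satisfy $d^2\ll n\ll d^3$. The whole improvement
predicted in \cite{KK} is then attainable, while the best weights computed from
covariates attain a vanishing fraction of it. Using the labels to choose among
$\exp(d/\log^C d)$ candidate weightings does not change this. There is no
covariate shift in the example, and the covariate distribution is known.

Section \ref{sec:setup} fixes the model. Section \ref{sec:weighted} defines the
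class of weighted estimators and reviews earlier results. Section \ref{sec:ratio}
analyzes the density-ratio estimator that turns out to be optimal, and Section
\ref{sec:reduction} compares it with all other weights. The two minimax risks are
obtained in Section \ref{sec:maximum}. Section \ref{sec:class} treats
classification, and Section \ref{sec:conclusion} states what remains open.

\section{Problem Setup}\label{sec:setup}
Fix an integer $L\ge2$ and numbers $\kappa\in(0,1/2]$, $\sigma>0$ and
$\tau_1,\ldots,\tau_L\ge0$, and put $\tau^2=\sum_\ell\tau_\ell^2$. The covariate
$x$ is uniform on $\{\pm1\}^{d+k_1}$. All limits are taken as $d\to\infty$ with
\[
 d^{1+\kappa}\le n\le d^{1/\kappa},\qquad d^{1+\kappa}\le k_1\le d^{1/\kappa}.
\]
Let $\chi_j(x)$ be the $j$th coordinate of $x$. The characters
$\chi_S=\prod_{j\in S}\chi_j$ are orthonormal. The working model is linear in
$b=(\chi_1,\ldots,\chi_d)^T$. It ignores the remaining variables,
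$\mathcal S_1=\{\{j\}:j>d\}$, and the interactions,
$\mathcal S_\ell=\{S\subset\{1,\ldots,d\}:|S|=\ell\}$ for $2\le\ell\le L$.
The $n$ labeled samples are i.i.d.\ from
\begin{equation}\label{eq:model}
 y=\alpha^Tb(x)+g(x)+z,\qquad
 g=\sum_{\ell=1}^L\sum_{S\in\mathcal S_\ell}g_S\chi_S,
\end{equation}
where $z\sim N(0,\sigma^2)$ is independent of $x$. The parameter set is given by
$|\alpha|\le1$ and $\sum_{S\in\mathcal S_\ell}g_S^2\le\tau_\ell^2$ for each
$\ell$. Since $g$ is orthogonal to $b$, the best parameter of the working model
is $\alpha$, and $|\widehat\alpha-\alpha|^2$ is the excess prediction error. We
use the normalized risk
\[
 R(\widehat\alpha)=\sup_{\alpha,g}\frac nd\,\E|\widehat\alpha-\alpha|^2 .
\]
Estimators may use $\sigma$, the $\tau_\ell$, any number $n'$ of unlabeled
samples, and the law of $x$ itself, which corresponds to $n'=\infty$.

The answers are expressed through the dimensions
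\[
 k_\ell=|\mathcal S_\ell|,\qquad r_1=dk_1,\qquad
 r_\ell=\binom d{\ell+1}\quad(\ell\ge2).
\]
For $m=(m_1,\ldots,m_L)$, let $\Lambda(m)\in[\sigma^2,\sigma^2+\tau^2]$ be the
unique positive solution $\lambda$ of
\begin{equation}\label{eq:Lambda}
 \frac{\sigma^2}{\lambda}
 +\sum_{\ell=1}^L\frac{\tau_\ell^2}{\lambda+n\tau_\ell^2/m_\ell}=1 .
\end{equation}

We use the following notation. The matrix $X\in\R^{n\times d}$ has rows
$b_i^T=b(x_i)^T$, and $X_J$ consists of the rows in $J$. A function of $x$ is
identified with its vector of values at $x_1,\ldots,x_n$, and $D_v$ is the
diagonal matrix with diagonal $v$. The operator, Frobenius and nuclear norms are
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Projections are orthogonal, and
$P^\perp=I-P$. We write $Y=\tO(s)$ if, for every fixed $m$, the $L^m$ norm of $Y$
is at most $s(\log d)^{C_m}$. Constants and $o(1)$ terms are uniform over bounded
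values of the $\tau_\ell$. Finally,
\[
 t=(\log d)^{c_0},\qquad q=\lceil d/t^6\rceil ,
\]
where $c_0$ is a sufficiently large constant.

The proofs rely on three standard inequalities.
\begin{itemize}
\item[(H)] For a polynomial of bounded degree on the cube with values in a
Euclidean space, the $L^m$ norm is at most $C_m$ times the $L^2$ norm
\cite[Chapter 9]{OD}.
\item[(ES)] Let $Y$ be a scalar or matrix function of independent samples, and
let $Y^{(i)}$ not depend on sample $i$. Then
$\E\|Y-\E Y\|_F^2\le\sum_i\E\|Y-Y^{(i)}\|_F^2$ \cite[Theorem 3.1]{BLM}.
\item[(B)] Let $\zeta_i$ be i.i.d.\ vectors of dimension polynomial in $n$, with
$|\zeta_i|^2\le a$ and $\E\zeta_i\zeta_i^T=\Sigma$. With probability
$1-n^{-\omega(1)}$,
\[
 \tfrac n2\Sigma-a\log^2n\,I\preceq\sum_{i=1}^n\zeta_i\zeta_i^T
 \preceq2n\Sigma+a\log^2n\,I .
\]
This is the matrix Bernstein inequality \cite{Tropp} after conjugation by
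$(n\Sigma+a\log^2n\,I)^{-1/2}$, which makes both the norm bound and the variance
parameter $O(\log^{-2}n)$.
\end{itemize}
Let $\mathcal D$ be the event on which
\begin{align}
 &\|X^TX/n-I\|\le C\sqrt{d/n},\label{eq:D1}\\
 &\tfrac d2I\preceq X_JX_J^T\preceq2dI\quad\text{whenever }|J|\le24q,\label{eq:D2}\\
 &\|X^TD_vX-(\one^Tv)I\|_F^2\le t(n+d^2)|v|^2\quad\text{for all }v\in\R^n.
 \label{eq:D3}
\end{align}
Its probability tends to one. Indeed, \eqref{eq:D1} fails with probability at
most $2e^{-d}$, and \eqref{eq:D2} is the restricted isometry property, which
applies because $q\log n=o(d)$ \cite[Theorems 5.39 and 5.65]{Ver}. For
\eqref{eq:D3}, apply (B) to the vectors $b_ib_i^T-I$, for which $a=d^2$ and
$\|\Sigma\|\le2$.

\section{Weighted Estimators and Earlier Results}\label{sec:weighted}
For $w\in\R^n$, the weighted score equation
$\sum_iw_i(y_i-\alpha^Tb_i)b_i=0$ has the solution
\[
 \widehat\alpha_w=A_wy,\qquad A_w=(X^TD_wX)^{-1}X^TD_w .
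\]
We call $w$ \emph{nonsingular} if the inverse exists, and we set
$\widehat\alpha_w=0$ otherwise. An \emph{$M$-weighting} first lists $M$ vectors
in $\R^n$, possibly at random, without seeing the labels. It then uses all the
data to select one vector $w$ from the list, and returns $\widehat\alpha_w$. Let
$R_M$ be the infimum of the risk over $M$-weightings, and let $R_*$ be the
infimum over all estimators.

The case $M=1$ contains DRESS with any density-ratio model and any moment
function chosen without the labels. A larger $M$ allows, for example, the kernel
and the regularization parameter to be tuned by cross-validation over a grid. In
general, $\log_2M$ is the number of bits about the labels that the weights may
carry.

The supervised baseline $\widetilde\alpha$ uses $w=\one$ when \eqref{eq:D1}
holds, and $w=0$ otherwise. With $\varepsilon_i=g(x_i)+z_i$, independence and (H)
give
\[
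 \E|X^T\varepsilon|^2=nd(\sigma^2+\E g^2),\qquad
 \E|X^T\varepsilon|^4\le3n^2d^2\,\E\varepsilon_1^4\le Cn^2d^2 .
\]
Hence $R(\widetilde\alpha)=\sigma^2+\tau^2+o(1)$. The fourth moment also shows
that using $\widetilde\alpha$ on an event of uniformly vanishing probability adds
only $o(1)$ to a risk. For fixed $d$ and $n'/n\to\infty$, the formula of
\cite{KK} shows that DRESS with a large density-ratio model lowers the normalized
asymptotic variance from $\sigma^2+\tau^2$ to $\sigma^2$. Our question is how
much of this improvement $\tau^2$ survives when $d$ grows.

Kawakita and Takeuchi \cite{KT} removed the requirement $n'>n$ from DRESS, and
Song, Lin and Zhou \cite{SLZ} gave a related construction for general
M-estimators. Imputation and regression adjustment for the same problem were
studied in \cite{CC,Azriel}. The efficiency bound of \cite{XWS} applies to all
these approaches alike and does not separate them.

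In growing dimension, the closest results concern a scalar target. Su et
al.~\cite{Su} found a sample size barrier for inverse weighting by a fitted
logistic propensity score. It is caused by the bias of that estimator, and they
lower it by a bias correction. Yang et al.~\cite{Yang} derived deterministic
equivalents for the risk of regularized balancing. For a scalar linear target,
ridge balancing weights reproduce ridge regression exactly; see \cite{BS} and the
references there. The gap studied here therefore requires a vector target. Chen
and Feng \cite{CF} separate reweighting from unrestricted procedures in transfer
classification, where the source and target distributions differ. We know of no
earlier determination of the minimax constant over all weights for a parameter of
growing dimension.

\section{Density-Ratio Estimation in High Dimensions}\label{sec:ratio}
Put $\mu_S=\tau_\ell^2/k_\ell$ for $S\in\mathcal S_\ell$, and $\mu_S=0$ for all
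other sets. Define the features
\[
 \psi(x)=\big(\sqrt{\mu_S}\,\chi_S(x)\big)_{S\in\bigcup_\ell\mathcal S_\ell},
 \qquad \xi(x)=d^{-1/2}\,b(x)\otimes\psi(x),
\]
both of squared length $\tau^2$. Let $\Psi$ and $\Xi$ have rows $\psi(x_i)^T$ and
$\xi(x_i)^T$, and set
\[
 \Omega=\sigma^2I+\Psi\Psi^T,\qquad K=\sigma^2I+\Xi\Xi^T,\qquad w^*=K^{-1}\one .
\]
The vector $w^*$ is a least-squares density-ratio estimate of the KuLSIF type
\cite{KSS}, without truncation at zero. Indeed $\E\xi=0$, so the minimizer of
\[
 \frac1{2n}\sum_iw(x_i)^2-\E w(x)+\frac{\sigma^2}{2n}|\theta|^2,
 \qquad w=\theta_0+\theta^T\xi,
\]
has sample values proportional to $w^*$.

The vector $\xi$ is an isometric image of $(\sqrt{\nu_S}\chi_S)_S$, where
$\nu_S=d^{-1}\sum_{j\le d}\mu_{S\triangle\{j\}}$. Thus $\nu$ arises from $\mu$ by
adding or removing one random index. Additions spread the mass of
$\mathcal S_\ell$ evenly over $r_\ell$ sets, and these sets are distinct for
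distinct $\ell$. Removals carry total mass $O(1/d)$. Direct counting gives
\begin{equation}\label{eq:profile}
 \nu_\emptyset=0,\qquad \max_S\nu_S=O(d^{-2}),\qquad
 \max_j\sum_{S\ni j}(\mu_S+\nu_S)=O(1/d).
\end{equation}
For $v\in\R^n$ define
\[
 \Gamma=[\sigma I,\ \Psi],\qquad T(v)=d^{-1/2}X^TD_v\Gamma,\qquad
 B(v)=d^{-1/2}X^TD_v\Psi .
\]
Then $\Gamma\Gamma^T=\Omega$, the matrix $B(v)$ is $\Xi^Tv$ arranged in $d$ rows,
and
\begin{equation}\label{eq:gram}
 \langle T(v),T(v')\rangle=v^TKv' .
\end{equation}

Part (a) of the next lemma is a Marchenko--Pastur type formula, proved by the
usual leave-one-out method; compare \cite{BZ}, and \cite{GMMM,Mis} for kernel
regression with polynomially many samples. Part (c) says that $T(w^*)$ is spread
over nearly all $d$ directions.

\begin{lemma}\label{lem:kernel}
Let $(\pi,K_\pi,\lambda)$ be either $(\mu,\Omega,\Lambda(k))$ or
$(\nu,K,\Lambda(r))$.
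\begin{itemize}
\item[(a)] If $\pi_S=0$, then $\E\chi_S^TK_\pi^{-1}\chi_S=n(1/\lambda+o(1))$.
\item[(b)] Uniformly in $S,S'$, we have
$\Var(\chi_S^TK_\pi^{-1}\chi_{S'})=\tO(n)$. The mean is zero if $S\ne S'$.
\item[(c)] With probability tending to one,
$\|T(w^*)T(w^*)^T\|_F\le tn/\sqrt d$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(\varphi,\Phi)$ be $(\psi,\Psi)$ or $(\xi,\Xi)$, respectively. The nonzero
eigenvalues of $\Sigma=\E\varphi\varphi^T$ are the nonzero $\pi_S$. Put
$G=(I+\Phi^T\Phi/\sigma^2)^{-1}$, and let a superscript $(i)$ denote deletion of
sample $i$. For a character $f$ define
\[
 \lambda_i=\sigma^2+\varphi_i^TG^{(i)}\varphi_i\in[\sigma^2,\sigma^2+\tau^2],
 \qquad
 e_i(f)=f_i-\sigma^{-2}f^{(i)T}\Phi^{(i)}G^{(i)}\varphi_i .
\]
Block inversion and the Sherman--Morrison formula give
\begin{gather}
 (K_\pi^{-1}f)_i=\frac{e_i(f)}{\lambda_i},\qquad
 f^TK_\pi^{-1}f'-(f^TK_\pi^{-1}f')^{(i)}=\frac{e_i(f)e_i(f')}{\lambda_i},
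 \label{eq:loo1}\\
 G^{(i)}-G=\frac{G^{(i)}\varphi_i\varphi_i^TG^{(i)}}{\lambda_i},\qquad
 I-G=\sum_i\frac{G^{(i)}\varphi_i\varphi_i^T}{\lambda_i}.\label{eq:loo2}
\end{gather}
By (B), $n\Sigma\preceq C\log^2n\,G^{-1}$ with probability $1-n^{-\omega(1)}$.
All quantities here are polynomially bounded, so the exceptional event is
negligible in every moment. Since $G\preceq I$ and
$\Phi G\Phi^T\preceq\sigma^2I$,
\begin{equation}\label{eq:small}
 \|G\Sigma G\|+\|\Phi G\Sigma G\Phi^T\|=\tO(1/n).
\end{equation}
The same holds with one or two samples deleted. Applying (H) to $x_i$, given the
other samples, yields $e_i(f)=\tO(1)$.

\emph{Part (b).} The variance bound follows from \eqref{eq:loo1} and (ES).
Flipping a coordinate $j\in S\triangle S'$ in every sample preserves $K_\pi$ and
changes the sign of $\chi_S^TK_\pi^{-1}\chi_{S'}$. So the mean is zero.

\emph{Part (a).} Let $U\ne\emptyset$ and $j\in U$. Exactly one of $S$ and
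$S\triangle U$ contains $j$, so Cauchy--Schwarz and \eqref{eq:profile} give
$\sum_S\sqrt{\pi_S\pi_{S\triangle U}}=O(d^{-1/2})$. For a fixed symmetric $Y$
with $\|Y\|\le1$, the quadratic form of $Y$ in $(\sqrt{\pi_S}\chi_S)_S$ therefore
has variance
\[
 \sum_{U\ne\emptyset}\Big(\sum_SY_{S,S\triangle U}
 \sqrt{\pi_S\pi_{S\triangle U}}\Big)^2
 \le\frac C{\sqrt d}\sum_{S,S'}Y_{SS'}^2\,\frac{\pi_S+\pi_{S'}}2
 \le\frac{C\tau^2}{\sqrt d}.
\]
Also $\Var(\tr\Sigma G^{(1)})=\tO(1/n)$, by \eqref{eq:loo2}, \eqref{eq:small} and
(ES). Hence $\Var\lambda_1\to0$.

Put $\bar\lambda=\E\lambda_1$ and $\Theta=\Sigma(\bar\lambda I+n\Sigma)^{-1}$, so
that $\|\Theta\|\le1/n$. By \eqref{eq:loo2},
\[
 \tr\Theta=\E\tr\Theta G+\E\frac{n\varphi_1^T\Theta G^{(1)}\varphi_1}{\lambda_1}
 =\E\tr\big[(I+n\Sigma/\bar\lambda)\Theta G^{(1)}\big]+o(1)
 =1-\frac{\sigma^2}{\bar\lambda}+o(1).
\]
The middle step uses $\Var\lambda_1\to0$, the bound $\tau^2$ on the absolute
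value of the numerator, and $\tr\Theta(G^{(1)}-G)=O(1/n)$. For $\pi=\mu$, this is
equation \eqref{eq:Lambda} with $m=k$, up to $o(1)$. For $\pi=\nu$ it is that
equation with $m=r$, up to $o(1)$, because $s\mapsto s/(\bar\lambda+ns)$ is
$\sigma^{-2}$-Lipschitz and the removals have mass $O(1/d)$. On
$[\sigma^2,\sigma^2+\tau^2]$ the left side of \eqref{eq:Lambda} has slope at most
$-\sigma^2/(\sigma^2+\tau^2)^2$. Hence $\bar\lambda=\lambda+o(1)$.

Now let $f=\chi_S$ with $\pi_S=0$. Then $\E[f\varphi]=0$, so $\E[f_1e_1(f)]=1$.
Exchangeability and $|K_\pi^{-1}f|^2\le n/\sigma^4$ give $\E e_1(f)^2\le C$.
Therefore $n^{-1}\E f^TK_\pi^{-1}f=\E[f_1e_1(f)/\lambda_1]=1/\lambda+o(1)$.

\emph{Part (c).} Write $B=B(w^*)$. By \eqref{eq:gram},
$\|B\|_F^2\le\one^TK^{-1}\one\le n/\sigma^2$. Sign flips and permutations of the
first $d$ coordinates show that $\E BB^T$ is a multiple of $I$. Thus
$\|\E BB^T\|_F=O(n/\sqrt d)$.

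Block inversion gives $B-B^{(i)}=w_i^*Z_i$, where $Z_i$ is $G^{(i)}\xi_i$
arranged in $d$ rows. Here $w_i^*=\tO(1)$ and $\|Z_i\|_F\le\tau$. The linear map
$Z\mapsto B^{(i)}Z^T$ has squared Hilbert--Schmidt norm $d\|B^{(i)}\|_F^2$. So,
by \eqref{eq:profile},
\[
 \E_{x_i}\|B^{(i)}Z_i^T\|_F^2\le\|\Sigma\|\,d\,\|B^{(i)}\|_F^2=O(n/d).
\]
By (H), $\|BB^T-B^{(i)}B^{(i)T}\|_F=\tO(\sqrt{n/d})$. Then (ES) gives
$\E\|BB^T\|_F^2=\tO(n^2/d)$.

Finally, $T(w^*)T(w^*)^T=BB^T+\sigma^2d^{-1}X^TD_{w^*}^2X$. On \eqref{eq:D3}, the
last term has Frobenius norm at most
\[
 \frac{\sigma^2}{d}\Big(\sqrt d\,|w^*|^2
 +\Big(t(n+d^2)\sum_i(w_i^*)^4\Big)^{1/2}\Big)=O_p(n/\sqrt d).
\]
Markov's inequality completes the proof when $c_0$ is large.
\end{proof}

\section{Reduction of Arbitrary Weights}\label{sec:reduction}
The expansion in \cite{KK} treats $X^TD_wX$ as a fixed matrix. We cannot do so in
a lower bound over all weights. The weights may have both signs and many scales,
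and they may distort this matrix on purpose. The next lemma shows that, if the
variance is of the right order, the distortion matters in only $o(d)$ directions.
The lemma is deterministic.

\begin{lemma}\label{lem:structure}
Fix $C_0$, let $d$ be large, and assume $\mathcal D$. Let $w$ be nonsingular, and
let $\Pi$ be a projection of corank at most $q$ with
$\|\Pi A_w\|_F^2\le C_0d/n$. Then there are a projection $P$ of corank at most
$6q$, a vector $v$ and a matrix $Q$ such that
\[
 PX^TD_v=Q\,\Pi A_w,\qquad \one^Tv=1,\qquad |v|^2\le C/n,\qquad \|Q\|\le1+o(1).
\]
The bounds are uniform in $w$ and $\Pi$.
\end{lemma}

\begin{proof}
Write $A=A_w=A_0+A_1$, where $A_0=\Pi A$ and $A_1$ has rank at most $q$. Let $J$
index the $4q$ largest values of $|w_i|$, and let $s$ be the smallest of them.
Let $w'$ be $w$ with the entries in $J$ set to zero. Since $w$ is nonsingular and
$4q<d$, we have $w'\ne0$. Put
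\[
 \bar w=\one^Tw',\qquad H=X^TD_{w'}X=\bar wI+\Delta,\qquad
 \beta=|\bar w|+\|\Delta\|_F/\sqrt q .
\]
The definition of $A$ reads
\begin{equation}\label{eq:normal}
 X^TD_w=X_J^TD_{w_J}X_JA+HA .
\end{equation}

We first bound $s$. Choose a $4q\times3q$ matrix $Z$ with orthonormal columns
such that $(A_1)_{\cdot J}Z=0$, where the subscript selects the columns in $J$.
Put $Y=A_{\cdot J}Z$, so that $\|Y\|_F^2\le C_0d/n$. The columns $J$ of
\eqref{eq:normal} give
\[
 X_J^TD_{w_J}(Z-X_JY)=\bar wY+\Delta Y .
\]
By \eqref{eq:D2} and $d^2/n=o(q)$,
\[
 \|Z-X_JY\|_*\ge3q-\sqrt{3q}\sqrt{2d}\,\|Y\|_F\ge q .
\]
Hence the left side has nuclear norm at least $qs\sqrt{d/2}$. The right side has
nuclear norm at most $\sqrt{3q}\,\beta\|Y\|_F$. It follows that
\begin{equation}\label{eq:s}
 qs^2\le6C_0\beta^2/n .
\end{equation}

We next bound $|w'|$. Let $P^\perp$ project onto the span of the $b_i$ with
$i\in J$, the range of $HA_1$, and $q$ eigenvectors of $\Delta$ with the largest
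absolute eigenvalues. Its rank is at most $6q$. Also
$\|P\Delta\|\le\|\Delta\|_F/\sqrt q$, so $\|PH\|\le\beta$. Multiplying
\eqref{eq:normal} by $P$ gives
\begin{equation}\label{eq:projected}
 PX^TD_{w'}=PHA_0,\qquad\text{and so}\qquad
 \sum_i(w_i')^2|Pb_i|^2\le C_0\beta^2d/n .
\end{equation}
Fewer than $24q$ indices satisfy $|Pb_i|^2<d/2$. Otherwise $24q$ such indices
would have $\sum|P^\perp b_i|^2>12qd$, whereas \eqref{eq:D2} bounds this sum by
$6q\cdot2d$. Using \eqref{eq:s} for these indices and \eqref{eq:projected} for
the others,
\[
 |w'|^2\le24qs^2+2C_0\beta^2/n\le146\,C_0\beta^2/n .
\]
In particular $\beta>0$. Now \eqref{eq:D3} gives
\[
 \frac{\|\Delta\|_F^2}{q}\le\frac{Ct(1+d^2/n)}{q}\,\beta^2=o(\beta^2),
\]
so $|\bar w|=(1-o(1))\beta$. Take $v=w'/\bar w$ and $Q=PH/\bar w$.
\end{proof}

The discarded directions depend on $w$. We show next that they cannot contain a
significant part of the error, using $w^*$ as a dual certificate.

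\begin{lemma}\label{lem:uniform}
Suppose that $r_\ell\ge n/t$ whenever $\tau_\ell>0$. With probability tending to
one, simultaneously for all nonsingular $w\in\R^n$ and all projections $\Pi$ of
corank at most $q$,
\[
 \frac nd\,\|\Pi A_w\Gamma\|_F^2\ge\Lambda(r)-o(1).
\]
\end{lemma}

\begin{proof}
We may assume that the left side is at most $\sigma^2+\tau^2$. Since
$\Gamma\Gamma^T\succeq\sigma^2I$, Lemma \ref{lem:structure} applies, and
\begin{equation}\label{eq:PT}
 n\|PT(v)\|_F^2\le(1+o(1))\frac nd\|\Pi A_w\Gamma\|_F^2\le C .
\end{equation}

We first show that $\|T(v)\|_F^2\le Ct/n$. Write $B(v)=B^++B^-$, where $B^+$
keeps the entries $(j,S)$ with $j\notin S$. The corresponding part of $\xi$ has a
second moment matrix of norm at most $\max_\ell\tau_\ell^2/r_\ell\le\tau^2t/n$.
So (B) gives $\|B^+\|_F^2\le Ct|v|^2\le Ct/n$, on an event that does not depend
on $v$.

For $j\in S$, the entry $B^-_{jS}$ depends only on $S\setminus\{j\}$. Call it
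$h(S\setminus\{j\})$. Then $\|B^-\|_F^2\ge(d-L)|h|^2$. On the other hand, for a
unit vector $u$,
\[
 |u^TB^-|^2\le L\sum_S\sum_{j\in S}u_j^2\,h(S\setminus\{j\})^2\le L|h|^2 ,
\]
where $S$ ranges over the interactions. Thus
$\|P^\perp B^-\|_F^2\le6qL|h|^2=o(\|B^-\|_F^2)$, and
\[
 \|B^-\|_F\le2\|PB^-\|_F\le2\|PT(v)\|_F+2\|B^+\|_F .
\]
The claim follows from $\|T(v)\|_F^2=\sigma^2|v|^2+\|B(v)\|_F^2$.

By the claim and Lemma \ref{lem:kernel}(c),
\begin{equation}\label{eq:discard}
 \langle P^\perp T(v),T(w^*)\rangle^2
 \le\|T(v)\|_F^2\,\sqrt{6q}\,\|T(w^*)T(w^*)^T\|_F
 \le Ct^2\sqrt{q/d}=o(1).
\end{equation}
Hence \eqref{eq:gram} gives
\[
 1=v^TKw^*=\langle PT(v),T(w^*)\rangle+o(1)
 \le\|PT(v)\|_F\,(\one^TK^{-1}\one)^{1/2}+o(1).
\]
Parts (a) and (b) of Lemma \ref{lem:kernel} show that
$\one^TK^{-1}\one=n(1/\Lambda(r)+o_p(1))$. Combining this with \eqref{eq:PT}
proves the lemma.
\end{proof}

\section{Maximum Improvement by Weighting}\label{sec:maximum}
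The upper bounds use a symmetry argument. Let an event $\mathcal E$ and a matrix
$A$ depend only on the covariates, with $AX=I$ on $\mathcal E$. Suppose that
$1_{\mathcal E}A^TA$ is unchanged when a coordinate is flipped in all samples,
and when the first $d$ or the last $k_1$ coordinates are permuted. Then
$\E[1_{\mathcal E}\chi_S^TA^TA\chi_{S'}]$ vanishes for $S\ne S'$, and for $S=S'$
it is constant on each $\mathcal S_\ell$. Consequently
\begin{equation}\label{eq:symmetry}
 \sup_{\alpha,g}\E\big[1_{\mathcal E}|Ay-\alpha|^2\big]
 =\E\big[1_{\mathcal E}\tr A\Omega A^T\big].
\end{equation}

\begin{theorem}\label{thm:weights}
There is a constant $C_1$ such that, for $1\le M\le\exp(d/\log^{C_1}d)$,
\[
 R_M=\Lambda(r_1,\ldots,r_L)+o(1).
\]
The lower bound holds even if the selection from the list is made with knowledge
of $\alpha$ and $g$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Replace $\tau_\ell$ by zero if $r_\ell<n/t$, and by
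$(1-d^{-1/4})\tau_\ell$ otherwise. This changes the left side of
\eqref{eq:Lambda}, and hence $\Lambda(r)$, by $o(1)$. With the new values, draw
$g_S\sim N(0,\mu_S)$ independently, and fix $|\alpha|=1$. By the chi-squared tail
bound, $g$ lies in the original parameter set with probability
$1-O(e^{-c\sqrt d})$.

Condition on the covariates and the list, on the event of Lemma
\ref{lem:uniform}. A singular $w$ has error $|\alpha|=1$. For a nonsingular $w$,
the error $\widehat\alpha_w-\alpha$ has law $N(0,A_w\Omega A_w^T)$. Let
$\gamma_1\ge\cdots\ge\gamma_d$ be the eigenvalues of this covariance, and put
$\gamma_j'=\min(\gamma_j,\gamma_q)$ and $V=\sum_j\gamma_j'$. Apply Lemma
\ref{lem:uniform} with $\Pi$ removing the top $q$ eigenvectors, and note that
$V\ge q\gamma_q$. We obtain
\[
 V\ge(\Lambda(r)-o(1))\frac dn,\qquad \sum_j(\gamma_j')^2\le\gamma_qV\le V^2/q .
\]
For independent standard normal $Z_j$, the inequality of Laurent and Massart
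\cite[Lemma 1]{LM} states that
$\Pr\{\sum_j\gamma_j'Z_j^2\le V-2|\gamma'|\sqrt s\}\le e^{-s}$. Hence
\[
 \Pr\{|\widehat\alpha_w-\alpha|^2\le(1-\eta)V\}\le e^{-\eta^2q/4}.
\]
Take $\eta=t^{-1/3}$ and $C_1=7c_0$, so that $Me^{-\eta^2q/4}\to0$. With
probability tending to one, $g$ is in the parameter set and every member of the
list has squared error at least $(\Lambda(r)-o(1))d/n$. Averaging over $g$ proves
the lower bound.

\emph{Upper bound.} If $n<d^{2+\kappa/2}$, then $n=o(r_\ell)$ for all $\ell$. So
$\Lambda(r)=\sigma^2+\tau^2-o(1)$, and the baseline suffices.

Otherwise put $H=X^TD_{w^*}X$, whose entries are $(\chi_j\chi_l)^TK^{-1}\one$. By
Lemma \ref{lem:kernel},
\[
 \E H=n(1/\Lambda(r)+o(1))I,\qquad \E\|H-\E H\|_F^2=\tO(nd^2)=o(n^2).
\]
Thus, for some $\eta_d\to0$, the event
$\mathcal E=\{\|H/n-I/\Lambda(r)\|\le\eta_d\}$ has probability tending to one.
Use $w^*$ on $\mathcal E$ and the baseline elsewhere. On $\mathcal E$,
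\[
 \tr A_{w^*}\Omega A_{w^*}^T\le\|H^{-1}\|^2\,d\,\one^TK^{-1}\one
 =\|H^{-1}\|^2\tr H=(\Lambda(r)+o(1))\frac dn .
\]
Now apply \eqref{eq:symmetry}.
\end{proof}

The next theorem identifies what is lost. It also shows that the bound on
$\log M$ in Theorem \ref{thm:weights} is sharp up to logarithmic factors.

\begin{theorem}\label{thm:all}
The minimax risk over all estimators is
\[
 R_*=\Lambda(k_1,\ldots,k_L)+o(1).
\]
Moreover, there is a constant $C_2$ such that $R_M=R_*+o(1)$ for
$M\ge\exp(C_2d\log^2d)$.
\end{theorem}

\begin{proof}
Put $F=X^T\Omega^{-1}X$. By Lemma \ref{lem:kernel},
\begin{equation}\label{eq:F}
 \E F=n(1/\Lambda(k)+o(1))I,\qquad \E\|F/n-I/\Lambda(k)\|_F^2=o(d).
\end{equation}

\emph{Lower bound.} Shrink each $\tau_\ell$ by the factor $1-d^{-1/4}$. Draw
$g_S\sim N(0,\mu_S)$ and $\alpha\sim N(0,I/(2d))$ independently. The posterior
covariance of $\alpha$ is $(2dI+F)^{-1}$. By Jensen's inequality the Bayes risk
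is at least
\[
 \frac{d^2}{2d^2+\E\tr F}=(\Lambda(k)-o(1))\frac dn .
\]
We may restrict attention to estimators in the unit ball. The prior leaves the
parameter set with probability $O(e^{-c\sqrt d})$, and by Cauchy--Schwarz this
event contributes $o(d/n)$.

\emph{Upper bound.} Let $\check\alpha=F^{-1}X^T\Omega^{-1}y$ on the event
\eqref{eq:D1}, and let $\check\alpha=0$ otherwise. By \eqref{eq:symmetry}, it
suffices to bound the mean of $\tr F^{-1}$ on that event. Each entry of
$X^T\Omega X-(\sigma^2+\tau^2)X^TX$ is a sum over pairs $i\ne i'$ of a kernel
that is centered in each argument. Its second moment is at most
$2n^2\sum_S\mu_S^2=O(n^2/d)$. Hence
\begin{equation}\label{eq:XOX}
 \E\|X^T\Omega X\|_F^2=O(n^2d).
\end{equation}
Fix a small $\eta>0$, and let $N$ count the eigenvalues of $F/n$ below
$1/\Lambda(k)-\eta$. By \eqref{eq:F}, $\E N=o(d)$. The Gauss--Markov theorem
gives $F^{-1}\preceq(X^TX)^{-1}X^T\Omega X(X^TX)^{-1}$. So these $N$ eigenvalues
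contribute at most $C\sqrt N\,\|X^T\Omega X\|_F/n^2$ to $\tr F^{-1}$. By
\eqref{eq:XOX}, this has mean $o(d/n)$. The others contribute at most
$(d/n)/(1/\Lambda(k)-\eta)$. Letting $\eta\to0$ gives
$R(\check\alpha)\le\Lambda(k)+o(1)$.

\emph{Long lists.} Let $m=\lceil d\log d\rceil$. List the vector $0$ and all
vectors $\one+\omega$, where $\omega$ is supported on the first $m$ indices and
has entries in $n^{-3}\mathbb Z\cap[-n,n]$. The list has size
$\exp(O(d\log^2d))$. Select a member with
$|\widehat\alpha_w-\check\alpha|\le1/n$ if there is one, and use the baseline
otherwise. It suffices to show that such a member exists with probability tending
to one, uniformly in $\alpha$ and $g$.

We use the duality argument behind Kashin representations \cite{LV}. For unit
$u$, Khintchine's inequality and the Gaussian noise give
$\E|\varepsilon_iu^Tb_i|\ge c$. By symmetrization and contraction
\cite[Chapter 11]{BLM}, the sum $\sum_{i\le m}|\varepsilon_iu^Tb_i|$ deviates
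from its mean by $O_p(\sqrt{md})=o_p(m)$, uniformly in $u$. Replacing
$\varepsilon$ by the residual $e=y-X\check\alpha$ changes the sum by at most
$\|\sum_{i\le m}b_ib_i^T\|\,|\check\alpha-\alpha|=o_p(m)$. The new sum is the
support function of
\[
 \Big\{\sum_{i\le m}\omega_ie_ib_i:\ \max_i|\omega_i|\le1\Big\}.
\]
So, with probability tending to one, this set contains the ball of radius $cm/2$.

Since $|X^Te|=o_p(n)$, there is an $\omega$ with $\max_i|\omega_i|=o_p(n/m)$ and
$X^TD_{\one+\omega}e=0$. Round $\omega$ to the grid, and let $w$ be the resulting
member of the list. With probability tending to one, $X^TD_wX\succeq nI/2$ and
\[
 |\widehat\alpha_w-\check\alpha|=|(X^TD_wX)^{-1}X^TD_we|
 \le2n^{-4}\sqrt d\sum_{i\le m}|e_i|\le1/n .\qedhere
\]
\end{proof}

\begin{remark}
The loss comes from sharing one label-free weight vector among the $d$ equations.
The estimator $\check\alpha$ solves
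$\sum_iw_i^{(j)}(y_i-\alpha^Tb_i)\chi_j(x_i)=0$ for $j=1,\ldots,d$, with
$w^{(j)}=(D_{\chi_j}\Omega D_{\chi_j})^{-1}\one$. This is the density-ratio
estimate of Section \ref{sec:ratio} for the features $\chi_j\psi$. The paradox
discussed in \cite{KK} is that an estimate of the constant ratio works better
than its true value. Here $d$ different estimates of that constant work better
than any single one.
\end{remark}

\begin{example}
Let $\sigma=\tau_2=1$, and let all other $\tau_\ell$ vanish. Solving
\eqref{eq:Lambda}, the improvement over the baseline is
\[
 \frac{2+c-\sqrt{4+c^2}}2+o(1),\qquad
 c=\begin{cases}
 n/\binom d2&\text{for the best estimator},\\[2pt]
 n/\binom d3&\text{for the best weights computed from covariates}.
 \end{cases}
\]
The fixed-dimensional theory predicts the improvement $1$, and half of it is
reached at $c=3/2$. For any fixed fraction of this improvement, weighting needs
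asymptotically $d/3$ times as many labels. For interactions of order $\ell$ the
factor is $d/(\ell+1)$, and for omitted variables it is $d$. Throughout, the
measure of misspecification used in \cite{KK},
$\delta=\sqrt{n\tau^2/(d\sigma^2)}$, tends to infinity. So a large $\delta$ does
not ensure that weighting helps.
\end{example}

\section{Classification Problems}\label{sec:class}
The barrier is not confined to least squares. As in the classification experiment
of \cite{KK}, we fit a logistic model to the first $d$ covariates. Let
$y\in\{\pm1\}$ and $p(y|x;\alpha)\propto\exp(y\alpha^Tb(x))$. The weighted MLE is
a root of
\begin{equation}\label{eq:logistic}
 \sum_iw_i\big(y_i-\tanh(\alpha^Tb_i)\big)b_i=0 .
\end{equation}
Fix $\tau\in(0,1)$, and suppose that $\E[y|x]=\tau\chi_j(x)$ for one unknown
$j>d$. The best parameter is then $\alpha^*=0$. For fixed $d$ and
$n'/n\to\infty$, the normalized asymptotic variance is $1$ for the MLE, and it is
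$1-\tau^2$ for DRESS with a large density-ratio model \cite{KK}.

We use the loss $\mathcal L=\min(|\widehat\alpha|^2,1)$, where $\widehat\alpha$
is any root of \eqref{eq:logistic}. We set $\mathcal L=1$ if $w$ is singular or
there is no root.

\begin{theorem}
Suppose that $n\ge d^{2+\kappa}$ and $n=o(dk_1)$. For any weights $w\in\R^n$
chosen without the labels,
\[
 \max_{j>d}\frac nd\,\E\mathcal L\ge1-o(1).
\]
\end{theorem}

\begin{proof}
Draw $j$ uniformly, and let $\E'$ denote expectation given the covariates and
$w$. Then $\E'yy^T=\Omega$, for the values $\tau_1=\tau$, $\tau_\ell=0$
$(\ell\ge2)$ and $\sigma^2=1-\tau^2$. With probability tending to one,
$\mathcal D$ holds and
\begin{equation}\label{eq:good}
 \|K\|\le t,\quad |K\one-\one|^2=o(n),\quad
 \|T(\one)T(\one)^T\|_F\le\frac{tn}{\sqrt d},\quad \E'|X^Ty|^4\le tn^2d^2 .
\end{equation}
The first bound follows from (B). The others follow by Markov's inequality from
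$\E|K\one-\one|^2\le n^2\tau^4/(dk_1)$, from \eqref{eq:XOX}, and from
$\E|X^Ty|^4\le3n^2d^2$. We show that $\E'\mathcal L\ge(1-o(1))d/n$ on this event.

We may assume $\E'\mathcal L\le d/n$. Then $w$ is nonsingular, and the event
$\mathcal B=\{\mathcal L>t^4d/n\}$ has conditional probability at most $t^{-4}$.
Off $\mathcal B$, equation \eqref{eq:logistic} gives
$\widehat\alpha=A_w(y+\rho)$, where
$\rho_i=b_i^T\widehat\alpha-\tanh(b_i^T\widehat\alpha)$ and
\[
 |\rho|^2\le(d|\widehat\alpha|^2)^2|X\widehat\alpha|^2\le2t^{12}d^5/n^2=o(q).
\]
Let $\bar A$ be $A_w$ with its singular values capped at the $q$th largest. It is
a contraction applied to $A_w$, and $\|\bar A\|^2\le\|\bar A\|_F^2/q$. Hence
\begin{equation}\label{eq:capped}
 |\bar Ay|\le|\widehat\alpha|+o(\|\bar A\|_F)\qquad\text{off }\mathcal B .
\end{equation}

Given $j$, the labels are independent with variance $\sigma^2$. So $|\bar Ay|$
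has second moment at least $\sigma^2\|\bar A\|_F^2$. By the convex Poincar\'e
inequality \cite[Theorem 3.17]{BLM}, its variance is at most $4\|\bar A\|^2$.
Thus $|\bar Ay|\ge\sigma\|\bar A\|_F/2$ with conditional probability $1-o(1)$.
Together with \eqref{eq:capped} and $\E'\mathcal L\le d/n$, this gives
$\|\bar A\|_F^2\le Cd/n$.

Apply Lemma \ref{lem:structure}, with $\Pi$ removing the top $q$ left singular
vectors of $A_w$, and put $U=PX^TD_vy$. Since $\Pi A_w=\Pi\bar A$,
\begin{equation}\label{eq:U}
 |U|\le(1+o(1))\sqrt{\mathcal L}+o(\sqrt{d/n})\qquad\text{off }\mathcal B .
\end{equation}
By \eqref{eq:good}, $\|T(v)\|_F^2\le Ct/n$ and $v^TK\one=1+o(1)$. So
\eqref{eq:discard} holds with $\one$ in place of $w^*$, and
\[
 \E'\langle U,X^Ty\rangle=d\,\langle PT(v),T(\one)\rangle=(1+o(1))d .
\]
By H\"older's inequality with exponents $2,4,4$, the event $\mathcal B$
contributes at most
$\sqrt{Ctd/n}\cdot t^{1/4}\sqrt{nd}\cdot t^{-1}=o(d)$ to the left side. Also
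$\E'|X^Ty|^2=d\,\one^TK\one=(1+o(1))nd$. Cauchy--Schwarz now gives
$\E'[|U|^21_{\mathcal B^c}]\ge(1-o(1))d/n$, and \eqref{eq:U} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
In the model \eqref{eq:model}, the best weights computed from covariates have
risk $\Lambda(r)$, and the best estimator has risk $\Lambda(k)$. Weighting is
therefore one polynomial degree behind, and no better density-ratio estimator can
close the gap. It can be closed by giving each score equation its own weights, or
by letting the weights carry about $d$ bits of label information.

Our results are proved for uniform binary covariates. The lower bounds hold for
every $n'$, while the matching estimators use the exact covariate distribution
and may have negative weights. We have not determined the exact constant for
non-negative weights when $n$ is of order $r_\ell$, for an unknown covariate
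distribution with $n'$ of order $n$, or for logistic regression with $n$ of order
$dk_1$.

\end{document}
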